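# Sharp Separation Thresholds for the Normalized Cut and Its Spectral Relaxation in Two-Cluster Gaussian Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spectral clustering of curves is motivated by the normalized cut, but it solves only a relaxation of that criterion. We ask how much separation between the mean functions this relaxation costs. We consider two Gaussian clusters of densely observed curves with a common covariance operator, use a Gaussian similarity, and let the sample size grow before the bandwidth shrinks. The answer depends on one index $\kappa$, the upper logarithmic growth rate of a regularized squared Mahalanobis distance. The cluster laws are mutually singular whenever $\kappa>0$. The degree-weighted error of the exact normalized cut vanishes if $\kappa>2$ and does not if $\kappa<2$. The degree-rescaled second eigenvector becomes constant on each cluster, in degree-weighted mean square, if $\kappa>4$ and does not if $\kappa<4$. For $\kappa>4$, spectral clustering is asymptotically perfect along suitable bandwidths. For $\kappa<4$, one principal component that is orthogonal to the mean difference and has large enough variance makes the output asymptotically independent of the labels at every fixed bandwidth.

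**Key words and phrases:** Functional data analysis; graph Laplacian; normalized cut; perfect clustering; spectral relaxation.

## 1. Introduction

Groups of curves can be separable even when all their finite-dimensional projections overlap. Two Gaussian processes with a common covariance can be told apart without error exactly when the Mahalanobis distance between their means is infinite (Delaigle and Hall, 2012; Berrendero et al., 2018). This phenomenon extends to unlabelled data. Delaigle et al. (2019) showed that k-means on well-chosen projections can be asymptotically perfect, and Cuesta-Albertos and Dutta (2023) obtained perfect clustering from differences in covariance.

Ren et al. (in press) proposed two-stage functional data spectral clustering (TSFDSC), which smooths each curve and clusters the eigenvectors of a normalized graph Laplacian. Their consistency theorem concerns the exact minimizer of the normalized cut (NCut) of Shi and Malik (2000), whereas their algorithm computes its spectral relaxation. This raises a question: when the curves are perfectly separable, do these two procedures need the same amount of separation?

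Existing theory is of three kinds.

- The first kind studies limits of graph Laplacians (Von Luxburg et al., 2008; García Trillos and Slepčev, 2018). For one Gaussian measure on a Hilbert space, Zhong et al. (2026) proved convergence of the graph energy of a fixed smooth function. Such a limit does not determine minimizers or eigenvectors.
- The second kind gives recovery guarantees for mixtures. Closest to our work, Schiebinger et al. (2015) and García Trillos et al. (2021) gave sufficient conditions that compare the coupling between components with the cost of splitting a component. The sharp results of Löffler et al. (2021) and Abbe et al. (2022) concern principal component embeddings rather than small-bandwidth Laplacians.
- The third kind exhibits failures. Guattery and Miller (1998) constructed graphs on which spectral partitions are far from optimal. Nadler and Galun (2006) explained how slow variation within a cluster can mask the cluster structure.

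To our knowledge, no matching necessary and sufficient separation conditions are available for either procedure with functional data.

In this article we find such conditions, apart from two boundary values, for two Gaussian clusters with any common covariance operator. There are two main contributions. First, an infinite Mahalanobis distance is not enough for either procedure at small bandwidths. Its regularized square must diverge at a logarithmic rate, and we determine the constant. Second, the relaxation doubles this constant, from 2 to 4. In between, we give a model in which the accuracy of the exact cut tends to one as the bandwidth shrinks, while TSFDSC is uninformative at every fixed bandwidth.

Section 2 describes the procedures and states the results. Section 3 works out examples, and Section 4 discusses limitations. All proofs are in the Supplementary Materials.

## 2. Main results

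Let $(\eta_i,z_i)$, $i=1,\ldots,n$, be i.i.d., with labels $z_i\in\{1,2\}$ and $P(z_i=q)=\pi_q\in(0,1)$. The curve $\eta_i$ lies in $H=L^2[0,1]$. Given $z_i=q$, it has mean $\mu_q$ and covariance operator $G$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $G$, finitely or infinitely many, with orthonormal eigenfunctions $\psi_k$. Put $\Delta=\mu_1-\mu_2$ and

$$
M(s)=\langle\Delta,(G+s)^{-1}\Delta\rangle,\qquad
\kappa=\limsup_{s\downarrow0}\frac{M(s)}{\log(1/s)}\in[0,\infty]. \tag{2.1}
$$

The laws $N(\mu_1,G)$ and $N(\mu_2,G)$ are mutually singular if and only if $M(0+)=\infty$. In particular, they are mutually singular whenever $\kappa>0$.

### 2.1 Curve recovery

We observe $Y_{ij}=\eta_i(j/m_i)+\epsilon_{ij}$, $j=1,\ldots,m_i$, where the errors are i.i.d., centered and independent of the curves. Let $\widehat{\boldsymbol\beta}_i$ be the least squares coefficients in a B-spline basis of fixed order with $N_s$ equally spaced interior knots. The similarities are

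$$
\widehat\omega_{ij}=\exp\{-\|\widehat{\boldsymbol\beta}_i-\widehat{\boldsymbol\beta}_j\|^2/(2\iota^2)\},\qquad 1\le i,j\le n.
$$

We call $h=\iota^2/(N_s+1)$ the bandwidth. It is the squared neighborhood width on the scale of $H$.

### 2.2 The exact cut and its relaxation

Let $\widehat{\boldsymbol W}=(\widehat\omega_{ij})$, $\widehat d_i=\sum_j\widehat\omega_{ij}$, $\widehat{\boldsymbol D}=\mathrm{diag}(\widehat d_i)$ and $\mathrm{vol}(S)=\sum_{i\in S}\widehat d_i$. The exact cut $\widehat S_{\rm cut}$ minimizes

$$
\Big\{\frac1{\mathrm{vol}(S)}+\frac1{\mathrm{vol}(S^c)}\Big\}\sum_{i\in S,\,j\notin S}\widehat\omega_{ij}
$$

over nonempty proper subsets $S$ of $\{1,\ldots,n\}$.

TSFDSC instead computes the two leading unit eigenvectors $\widehat{\boldsymbol v}_1,\widehat{\boldsymbol v}_2$ of $\widehat{\boldsymbol D}^{-1/2}\widehat{\boldsymbol W}\widehat{\boldsymbol D}^{-1/2}$. We rescale the rows of $(\widehat{\boldsymbol v}_1,\widehat{\boldsymbol v}_2)$ to unit length, as in Ng et al. (2001) and in the `specc` routine used by Ren et al. (in press). An optimal 2-means partition of these rows gives $\widehat S_{\rm sp}$.

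Write $\mathcal T_q=\{i:z_i=q\}$. The accuracy and the degree-weighted error of a set $S$ are

$$
\mathrm{Ac}(S)=1-\min_q\frac{|S\triangle\mathcal T_q|}{n},\qquad
\mathrm{Ev}(S)=\min_q\frac{\mathrm{vol}(S\triangle\mathcal T_q)}{\mathrm{vol}(\{1,\ldots,n\})}.
$$

The normalized mutual information $\mathrm{NMI}(S)$ is the empirical mutual information between membership of $S$ and the labels, divided by the larger of their entropies. Finally, put

$$
\widehat R=\mathrm{dist}\big(\widehat{\boldsymbol v}_2,\ \mathrm{span}\{\widehat{\boldsymbol D}^{1/2}\mathbf 1_{\mathcal T_1},\widehat{\boldsymbol D}^{1/2}\mathbf 1_{\mathcal T_2}\}\big).
$$

Thus $\widehat R=0$ exactly when the embedding sends each true cluster to a single point.

### 2.3 Theoretical Results

**Assumption 2.1.** Given $z_i=q$, $\eta_i\sim N(\mu_q,G)$, where $G\ne0$ and $\Delta\ne0$.

**Assumption 2.2.** As $n\to\infty$,
$$\max_{i,j}\big|(N_s+1)^{-1}\|\widehat{\boldsymbol\beta}_i-\widehat{\boldsymbol\beta}_j\|^2-\|\eta_i-\eta_j\|^2\big|=o_P(1).$$

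Assumption 2.1 places no condition on the decay or spacing of the eigenvalues. Assumption 2.2 is all that we use about the first stage. By Lemma S.3, it holds if the paths are Hölder continuous of some fixed order, the errors have all moments, and $n^{c}\le N_s\le n^{-c}\min_im_i$ for some $c>0$. We do not assume that the similarities are bounded away from zero, which would exclude Gaussian curves.

Throughout, $o_P(1)$ refers to $n\to\infty$ with $h$ fixed. The positive constants $c,C,h_0$ depend on the model but not on $h$ or $n$. Define

$$
\Theta_h=\exp\{-M(h/2)/4\},\qquad \mathrm{df}(h)=\sum_k\frac{\lambda_k}{\lambda_k+h}.
$$

The first theorem locates the threshold of the exact cut.

**Theorem 2.1.** *Suppose Assumptions 2.1–2.2 hold.*

*(a) If $\kappa>2$, then $\mathrm{Ev}(\widehat S_{\rm cut})\le e(h)+o_P(1)$, where $e(h)\to0$ as $h\to0$.*

*(b) If $\kappa<2$, then $\mathrm{Ev}(\widehat S_{\rm cut})\ge c-o_P(1)$ for every $h\le h_0$.*

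*(c) For any $\kappa$ and every $h\le1$,*

$$
\mathrm{Ev}(\widehat S_{\rm cut})\le Ch^{-1/2}\Theta_h+o_P(1),\qquad
1-\mathrm{Ac}(\widehat S_{\rm cut})\le C\{2^{\mathrm{df}(h)}h^{-1/2}\Theta_h\}^{1/3}+o_P(1).
$$

For the relaxation, let $\mathcal B_a=\{h\in(0,1):M(h/2)\ge a\log(1/h)\}$. If $a<\kappa$, this set contains arbitrarily small bandwidths. If, in addition, the upper limit in (2.1) is a limit, it contains all sufficiently small bandwidths.

**Theorem 2.2.** *Suppose Assumptions 2.1–2.2 hold.*

*(a) If $\kappa>4$, then $\widehat R\le e(h)+o_P(1)$, where $e(h)\to0$ as $h\to0$. Moreover, for each $a\in(4,\kappa)$,*
$$\mathrm{Ac}(\widehat S_{\rm sp})\ge1-e'(h)-o_P(1),$$
*where $e'(h)\to0$ as $h\to0$ in $\mathcal B_a$.*

*(b) If $\kappa<4$, then $\widehat R\ge c-o_P(1)$ for every $h\le h_0$.*

*(c) Let $\kappa<4$, and let $\psi_0$ be a unit eigenfunction of $G$, possibly with eigenvalue zero, such that $\langle\Delta,\psi_0\rangle=0$. There is a finite $\Lambda_0$, determined by $\pi_1$, $\Delta$ and the restriction of $G$ to $\psi_0^\perp$, with the following property. If the eigenvalue $\Lambda$ of $\psi_0$ exceeds $\Lambda_0$, then $\mathrm{NMI}(\widehat S_{\rm sp})=o_P(1)$ for every $h>0$.*

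Changing $\Lambda$ changes neither $M$ nor the Bayes error. So above the threshold no such uninformative component prevents perfect clustering, while below it one large component suffices to defeat the method.

**Remark 2.1.** The true partition has NCut of order $\Theta_h$, which is $h^{\kappa/4+o(1)}$ when (2.1) is a finite limit. A sharp cut through a cluster costs order $h^{1/2}$, and a smooth function that varies within a cluster costs order $h$. These comparisons suggest the values 2 and 4, but two things remain to be shown.

First, the true indicator need not be the cheapest function that separates the clusters. Proposition S.1 rules out all cheaper ones at the relevant order, and gives the threshold $2p$ for the $p$th-power graph energy, for every $p\ge1$.

Second, eigenvector perturbation controls errors only under degree weighting. This weighting roughly halves the variance of every score with $\lambda_k\gg h$, so it can give negligible weight to typical curves. The accuracy statement in Theorem 2.2(a) needs a separate random walk argument.

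**Remark 2.2.** Suppose that $\pi_1=\pi_2$ and that (2.1) is a finite positive limit. Consider classifying one curve observed in white noise of variance $\sigma^2/m$, the usual idealization of $m$ noisy measurements. The Bayes error is $\Phi\{-M(\sigma^2/m)^{1/2}/2\}=m^{-\kappa/8+o(1)}$. The two thresholds therefore correspond to Bayes errors of $m^{-1/4}$ and $m^{-1/2}$.

### 2.4 Implementation

By a diagonal argument, the positive conclusions hold for bandwidths $h_n\to0$ that decrease slowly enough, taken in $\mathcal B_a$ where required. Theorem 2.2(c) holds at every fixed bandwidth. It therefore also covers any data-driven choice of $h$ from a fixed finite grid, including the choice that minimizes within-cluster distances.

## 3. Examples

### 3.1 Brownian curves

Let $G$ be the covariance of Brownian motion and let $\Delta(x)=b\sqrt x$ with $b>0$. With $o_k=(k-1/2)\pi$, we have $\lambda_k=o_k^{-2}$ and $\psi_k(x)=\sqrt2\sin(o_kx)$. Integration by parts gives

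$$
\langle\Delta,\psi_k\rangle=\frac{b}{\sqrt2\,o_k^{3/2}}\int_0^{o_k}\frac{\cos u}{\sqrt u}\,du\sim\frac{b\sqrt\pi}{2o_k^{3/2}}.
$$

Hence $\langle\Delta,\psi_k\rangle^2/\lambda_k\sim b^2/(4k)$ and $M(s)\sim(b^2/8)\log(1/s)$. The groups are perfectly separable for every $b>0$. The threshold of the exact cut is $b=4$, and that of the relaxation is $b=4\sqrt2$.

### 3.2 Smooth curves with a random intercept

For $k\ge1$, give $\sqrt2\cos(k\pi x)$ the eigenvalue $e^{-4k}$, and let the coefficient of $\Delta$ on this function be $\sqrt{12}\,e^{-2k}$. Add an independent $N(0,\Lambda)$ intercept to each curve. Then

$$M(s)=3\log(1/s)+O(1),\qquad \mathrm{df}(h)=\tfrac14\log(1/h)+O(1).$$

Fix any $\Lambda>\Lambda_0$. Under Assumption 2.2, Theorems 2.1(c) and 2.2(c) give

$$
\mathrm{Ac}(\widehat S_{\rm cut})\ge1-Ch^{(1-\log2)/12}-o_P(1)\quad(h\le1),\qquad
\mathrm{NMI}(\widehat S_{\rm sp})=o_P(1)\quad(h>0).
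$$

For small $h$, the exact cut is nearly perfect and its relaxation is uninformative on the same graph.

### 3.3 Finite-rank models

If $G$ has finite rank, then $\kappa=0$ when $\Delta$ lies in the range of $G$, and $\kappa=\infty$ otherwise. Any two clusters in simulation Scenarios 3–4 of Ren et al. (in press) have $\kappa=\infty$, in line with the good performance reported there. The interval between the thresholds occurs only in infinite dimensions.

## 4. Discussion

For two Gaussian clusters with a common covariance, perfect separability, recovery by the exact cut and recovery by the second eigenvector are three different properties. The last two differ by a factor of two in the growth of $M$. A consistency theorem for the exact cut therefore does not transfer to the algorithm.

Several points remain open. We do not decide the cases $\kappa=2$ and $\kappa=4$. The sharp threshold for the exact cut concerns degree-weighted error, and our bound on its unweighted error carries the factor $2^{\mathrm{df}(h)}$. For $\kappa<4$, we prove that the eigenvector always stays away from the cluster indicator, but we prove failure of the final partition only in the setting of Theorem 2.2(c). More than two clusters and sparse designs are not covered.

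## Supplementary Materials

Unless stated otherwise, $h\le1$. Constants do not depend on $h$, $s$ or $f$.

### S.1 The population graph

Let $P$ be the law of $(\eta_i,z_i)$ on $\Omega=H\times\{1,2\}$, let $\Omega_q=H\times\{q\}$, and let $P_q=N(\mu_q,G)$. We use the same letter for a point of $\Omega$ and for its curve. A subscript $k$ denotes the coordinate or eigenvalue along $\psi_k$. Put

$$
\omega(x,y)=e^{-\|x-y\|^2/(2h)},\qquad \|x\|_h^2=\langle x,(G+h)^{-1}x\rangle,
$$
$$
A=G(G+h)^{-1},\qquad V=G(G+h)(2G+h)^{-1},\qquad w=G(2G+h)^{-1}\Delta.
$$

The formulas below follow by completing squares in each coordinate; compare the conjugacy lemma of Zhong et al. (2026). First,

$$
d_q(x):=\int\omega(x,y)P_q(dy)=\det(I+G/h)^{-1/2}e^{-\|x-\mu_q\|_h^2/2}.
$$

Also $\int d_q\,dP_q=\zeta:=\det(I+2G/h)^{-1/2}$ and $\int d_2\,dP_1=\zeta\Theta_h$. Write $d=\pi_1d_1+\pi_2d_2$.

Let $\Gamma$ be the probability measure proportional to $\omega(x,y)P(dx)P(dy)$, and let $\nu$ be its marginal. Then

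$$
\Gamma=c_h\{\pi_1^2\Gamma_{11}+\pi_2^2\Gamma_{22}+\pi_1\pi_2\Theta_h(\Gamma_{12}+\Gamma_{21})\},\qquad1\le c_h\le2. \tag{S.1}
$$

Under the probability measure $\Gamma_{qr}$, the labels are $q$ and $r$, and the following variables are independent:

$$
\frac{x+y}2\sim N\Big(\frac{\mu_q+\mu_r}2,\frac G2\Big),\qquad
x-y\sim N\big(h(2G+h)^{-1}(\mu_q-\mu_r),\,2hG(2G+h)^{-1}\big). \tag{S.2}
$$

Equivalently, let $(U,U')$ be jointly Gaussian, with marginals $\gamma=N(0,V)$ and cross-covariance $AV$. Then $\Gamma_{qq}$ is the law of $(\mu_q+U,\mu_q+U')$, and $\Gamma_{12}$ is the law of $(\mu_1+U-w,\mu_2+U'+w)$. Given $U=u$, the variable $U'$ has law $K(u,\cdot)=N(Au,hA)$.

For each $q$, the density $g=dP/d\nu=\zeta/(c_hd)$ satisfies

$$
g(x)\le\pi_q^{-1}\prod_k\Big(\frac{\lambda_k+h}{2\lambda_k+h}\Big)^{1/2}e^{\|x-\mu_q\|_h^2/2}. \tag{S.3}
$$

For a Borel function $f$ on $\Omega$ and a Borel set $S$, define

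$$
f_q(u)=f(\mu_q+u,q),\qquad\mathcal E_p(f)=\Big\{\int|f(x)-f(y)|^pd\Gamma\Big\}^{1/p},
$$
$$
\mathrm{cut}(S)=\Gamma(S\times S^c),\qquad\mathcal N(S)=\frac{\mathrm{cut}(S)}{\nu(S)\nu(S^c)}.
$$

The Markov operator $Tf(x)=\int\omega(x,y)f(y)P(dy)/d(x)$ is self-adjoint on $L^2(\nu)$. Since $\omega$ is a positive definite kernel with unit diagonal, $T$ is positive semidefinite and

$$
\mathrm{tr}\,T=\int\frac{dP}d\le\sum_q\int\frac{dP_q}{d_q}=2\det(I+G/h)<\infty.
$$

We have $\langle f,(I-T)f\rangle_\nu=\mathcal E_2(f)^2/2$, which vanishes only for constant $f$. Denote the eigenvalues of $T$ by $1=\rho_1>\rho_2\ge\rho_3\ge\cdots$.

Apply (S.2) to the function $\langle x,\psi_1\rangle$. Its increment has second moment at most $Ch$. Under each $\Gamma_{qr}$, the increment is independent of the midpoint, which is normal with variance $\lambda_1/2$. Use this function, and the half-space on which it exceeds its $\nu$-median, as competitors. Together with (S.1), this gives

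$$
1-\rho_2\le Ch,\qquad\inf_S\mathcal N(S)\le Ch^{1/2},\qquad1-\rho_2\le\mathcal N(\Omega_1)\le C\Theta_h. \tag{S.4}
$$

**Lemma S.1.** *For $p\ge1$, and for $f$ in $L^p(\nu)$ and $L^2(\nu)$ respectively,*

$$
\Big\|f_q-\int f_q\,d\gamma\Big\|_{L^p(\gamma)}\le Ch^{-1/2}\mathcal E_p(f), \tag{S.5}
$$
$$
\|f\|_{L^2(\nu)}^2\le2\sum_q\|f_q\|^2_{L^2(\gamma)}+\tfrac12\mathcal E_2(f)^2. \tag{S.6}
$$

*Consequently, $1-\rho_3\ge ch$.*

*Proof.* For (S.5) we adapt the rotation argument of Kindler and O'Donnell (2012). Let $\vartheta_k=\arccos A_k\in[\vartheta_1,\pi/2]$ and $J=2\lceil\pi/(4\vartheta_1)\rceil$. Since $\vartheta_1^2\ge2h/(\lambda_1+h)$, we have $J\le Ch^{-1/2}$.

For each $k$, choose unit vectors $e_{0k},\ldots,e_{Jk}\in\mathbb R^3$ with consecutive angles $\vartheta_k$ and with $e_{0k}\perp e_{Jk}$. To do so, space the even-indexed vectors equally along a quarter of a great circle. Their spacing is $\pi/J\le2\vartheta_k$, so each odd-indexed vector can be placed at angle $\vartheta_k$ from both neighbors.

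With independent $\xi_k\sim N(0,I_3)$, set $U^{(j)}=\sum_kV_k^{1/2}\langle e_{jk},\xi_k\rangle\psi_k$. Consecutive pairs have the law of $(U,U')$, and $U^{(0)}$ is independent of $U^{(J)}$. By the inequalities of Jensen and Minkowski, the left side of (S.5) is at most $J\|f_q(U)-f_q(U')\|_p\le CJ\mathcal E_p(f)$.

Next, $\|f\|^2_{L^2(\nu)}=\langle f,Tf\rangle_\nu+\mathcal E_2(f)^2/2$. Since $T$ is positive semidefinite,

$$
\langle f,Tf\rangle_\nu\le2\sum_q\langle f1_{\Omega_q},T(f1_{\Omega_q})\rangle_\nu\le2\sum_q\|f_q\|^2_{L^2(\gamma)}.
$$

This proves (S.6). The last claim follows from the min-max principle on the subspace where $\int f_1d\gamma=\int f_2d\gamma=0$. ∎

### S.2 The energy needed to separate the clusters

**Proposition S.1.** *Let $p\ge1$.*

*(a) If $\kappa>2p$, there are functions $f^{(h)}:\Omega\to[0,1]$ such that $\|f^{(h)}-1_{\Omega_1}\|_{L^1(\nu)}\to0$ and $h^{-1/2}\mathcal E_p(f^{(h)})\to0$ as $h\to0$.*

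*(b) If $\kappa<2p$, there is $\delta>0$ such that, for all $0<h\le s\le1$, all $f$ and all real $c_1,c_2$,*

$$
|c_1-c_2|\le Cs^\delta h^{-1/2}\mathcal E_p(f)+Cs^{-1/2}\sum_q\|f_q-c_q\|_{L^p(\gamma)}. \tag{S.7}
$$

*Proof of (a).* Fix $s<1$ such that $M_s:=M(s/2)\ge8$, and put $b=(2G+s)^{-1}\Delta$. Then

$$\langle b,\Delta\rangle=M_s/2,\qquad\langle b,Gb\rangle\le M_s/4,\qquad\|b\|^2\le M_s/(2s).$$

Let $\ell(x)=\langle b,x-(\mu_1+\mu_2)/2\rangle$ and $f=\min\{1,\max(0,\ell)\}$. For $h\le s$ we have $\Theta_h\le\Theta_s$. Since $V\le G$, Chebyshev's inequality gives $\|f-1_{\Omega_1}\|_{L^1(\nu)}\le C(M_s^{-1}+\Theta_s)$.

Put $\bar\ell=\{\ell(x)+\ell(y)\}/2$ and $\ell'=\ell(x)-\ell(y)$. By (S.2), under $\Gamma_{11}$ these variables are independent, $\mathrm Ee^{-2\bar\ell}\le\Theta_s$, and $\ell'$ is centered with variance at most $hM_s/(2s)$. If $f(x)\ne f(y)$, then $\bar\ell<1+|\ell'|/2$. Hence

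$$
\int|f(x)-f(y)|^pd\Gamma_{11}\le e^2\,\Theta_s\,\mathrm E\{|\ell'|^pe^{|\ell'|}\}.
$$

The same bound holds for $\Gamma_{22}$. Under $\Gamma_{12}$, the variable $\ell'$ has the same variance and a mean of size at most $hM_h/(2s)$. This component has weight at most $C\Theta_h\le C\Theta_s$, and $\Theta_hM_h^p\le C$. Therefore

$$
\limsup_{h\to0}h^{-p/2}\mathcal E_p(f)^p\le C(M_s/s)^{p/2}e^{-M_s/4}.
$$

The right side tends to zero along scales $s\to0$ with $M_s\ge a\log(1/s)$, where $2p<a<\kappa$. Let $s=s(h)$ decrease slowly through these scales. ∎

*Proof of (b).* We join the clusters by random paths and bound their congestion, in the spirit of Diaconis and Stroock (1991). The truncation in Step 2 is modelled on the one used for Gaussian multiplicative chaos by Berestycki (2017). The overlap argument in Step 3 follows Lovász and Simonovits (1993).

Choose $\kappa'\in(\kappa,2p)$ and $\varepsilon>0$ such that $(1+\varepsilon)\kappa<\kappa'$ and $\theta:=(1+2\varepsilon)\kappa'/(4p)<1/2$. Put $\delta=(1/2-\theta)/2$.

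*Step 1: a path of shifts.* Write $\langle u,v\rangle_V=\sum_ku_kv_k/V_k$ and $\tau_k=w_k^2/V_k$. Since $\tau_k\le\Delta_k^2/(2\lambda_k+h)$,

$$
\sum_{\lambda_k>r}\tau_k\le\frac{1+\varepsilon}2M(\varepsilon r)\quad(r>0),\qquad\sum_k\tau_k\le\frac12M(h/2).
$$

Let $s_j=2^{-j}s$, and let $L$ be the largest index with $s_L\ge h$. For $0\le j\le L$, put $w^{(j)}=\sum_{\lambda_k>s_j}w_k\psi_k$, and put $w^{(L+1)}=w$. Using $V_k\le\lambda_k$, we obtain for $0\le j\le L$

$$
\|w^{(j+1)}\|_V^2\le\frac{\kappa'}2\log(1/s_j)+C,\qquad\|w^{(j+1)}-w^{(j)}\|^2\le s_j\|w^{(j+1)}\|^2_V.
$$

The segment from $w^{(j)}$ to $w^{(j+1)}$ can thus be divided into

$$n_j\le C[s_j\{1+\log(1/s_j)\}/h]^{1/2}$$

steps, each of length at most $h^{1/2}$.

*Step 2: truncation.* Let

$$
\mathcal G=\Big\{u:\Big|\sum_{k\le l}w_ku_k/V_k\Big|\le\varepsilon\sum_{k\le l}\tau_k+R_0\ \text{ for all }l\Big\}.
$$

The exponential martingale inequality gives $\gamma(\mathcal G^c)\le2e^{-2\varepsilon R_0}$. Fix $R_0$ so that this is at most $1/4$.

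If $v$ lies on the $j$th segment, then $|\langle v,U\rangle_V|\le\varepsilon\|w^{(j+1)}\|_V^2+R_0$ on $\{U\in\mathcal G\}$. On this event,

$$
\exp\{\pm\langle v,U\rangle_V+\|v\|_V^2/2\}\le Cs_j^{-p\theta}.
$$

The Cameron–Martin formula and Jensen's inequality now give, for every $F\ge0$,

$$
\mathrm E\{1_{\mathcal G}(U)F(U\pm v)\}\le Cs_j^{-\theta}\|F\|_{L^p(\gamma)}. \tag{S.8}
$$

*Step 3: one step of the path.* Let $F_q(u)=\int|f_q(u)-f_q(u')|K(u,du')$, so that $\|F_q\|_{L^p(\gamma)}\le C\mathcal E_p(f)$.

If $\|u-v\|\le h^{1/2}$, the Mahalanobis distance between $K(u,\cdot)$ and $K(v,\cdot)$ is at most one. The minimum of these two measures therefore has mass at least $1/2$. Integrating the triangle inequality against it gives

$$
|f_q(u)-f_q(v)|\le2\{F_q(u)+F_q(v)\}.
$$

Summing along the path and applying (S.8),

$$
\mathrm E\big\{1_{\mathcal G}(U)|f_q(U\pm w)-f_q(U\pm w^{(0)})|\big\}\le C\sum_{j=0}^Ln_js_j^{-\theta}\mathcal E_p(f)\le Cs^\delta h^{-1/2}\mathcal E_p(f).
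$$

At the end of the path, (S.8) gives

$$
\mathrm E\{1_{\mathcal G}(U)|f_q(U\pm w^{(0)})-c_q|\}\le Cs^{-1/2}\|f_q-c_q\|_{L^p(\gamma)}.
$$

*Step 4: the edge between the clusters.* By (S.1),

$$
\mathrm E|f_1(U-w)-f_2(U'+w)|\le C\Theta_h^{-1/p}\mathcal E_p(f)\le Ch^{-\theta}\mathcal E_p(f)\le Cs^\delta h^{-1/2}\mathcal E_p(f).
$$

The event $\{U\in\mathcal G,\,U'\in\mathcal G\}$ has probability at least $1/2$. On this event, apply the triangle inequality along

$$
c_1,\quad f_1(U-w^{(0)}),\quad f_1(U-w),\quad f_2(U'+w),\quad f_2(U'+w^{(0)}),\quad c_2.
$$

Taking expectations proves (S.7). ∎

### S.3 From the sample to the population

As in García Trillos and Slepčev (2018), we compare the two graphs through transport maps.

**Lemma S.2.** *Fix any $h>0$. Every subsequence has a further subsequence along which the following holds almost surely. There are maps $i_n:\Omega\to\{1,\ldots,n\}$, with $P(i_n=i)=1/n$, such that $(\eta_{i_n(x)},z_{i_n(x)})\to x$ in $P$-measure. With $\omega_n(x,y)=\widehat\omega_{i_n(x)i_n(y)}$ and $d^{(n)}(x)=\widehat d_{i_n(x)}/n$,*

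$$
\omega_n\to\omega\ \text{ in }L^1(P\otimes P),\qquad1/d^{(n)}\to1/d\ \text{ in }L^1(P),
$$
$$
\frac{\omega_n(x,y)}{\{d^{(n)}(x)d^{(n)}(y)\}^{1/2}}\to\frac{\omega(x,y)}{\{d(x)d(y)\}^{1/2}}\ \text{ in }L^2(P\otimes P).
$$

*Proof.* Partition $\Omega$ into finitely many cells with constant label and diameter below $1/j$, and a remainder of mass below $1/j$. The measure $P$ is atomless. Within each cell, assign disjoint sets of mass $1/n$ to as many of its sample points as possible, and complete the assignment arbitrarily. Cell frequencies converge almost surely, so letting $j\to\infty$ slowly gives $i_n$. Assumption 2.2 and bounded convergence then give $\omega_n\to\omega$ and $d^{(n)}\to d$ in $L^1$.

Assumption 2.2 also gives $\widehat\omega_{ij}/\omega(\eta_i,\eta_j)\to1$ uniformly, so we may use exact weights to treat $1/d^{(n)}$. If $B_1,\ldots,B_n$ are i.i.d. in $(0,1]$, then

$$
1=n\,\mathrm E\frac{B_1}{\sum_jB_j}\ge n\,\mathrm EB_1\cdot\mathrm E\frac1{1+\sum_{j\ge2}B_j}.
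$$

Applied conditionally on each curve, this shows that $I_n=\sum_i\{\sum_j\omega(\eta_i,\eta_j)\}^{-1}$ satisfies $\mathrm EI_n\le I_\infty:=\int dP/d$. Fatou's lemma gives $\liminf I_n\ge I_\infty$ almost surely. Hence $\mathrm E|I_n-I_\infty|\to0$. Along a subsequence, Scheffé's lemma gives $1/d^{(n)}\to1/d$ in $L^1(P)$.

The last claim follows by generalized dominated convergence, since the squared kernel is at most $1/\{d^{(n)}(x)d^{(n)}(y)\}$. ∎

It suffices to prove the theorems along such subsequences. We use two consequences of the lemma.

*Sets.* Uniformly over $S\subset\{1,\ldots,n\}$, the sample cut and volume, divided by the total volume, differ by $o(1)$ from $\mathrm{cut}(i_n^{-1}S)$ and $\nu(i_n^{-1}S)$. Also $P(i_n^{-1}\mathcal T_q\triangle\Omega_q)\to0$.

*Eigenvectors.* The last limit in the lemma is Hilbert–Schmidt convergence to an operator that is unitarily equivalent to $T$. Suppose $\rho_2>0$, and take $\widehat{\boldsymbol v}_1$ positive. Then $\sqrt n\,\widehat v_{1,i_n}\to g^{-1/2}$ in $L^2(P)$. Every subsequence has a further one on which $\sqrt n\,\widehat v_{2,i_n}\to\varphi g^{-1/2}$ in $L^2(P)$, where $\varphi$ is a unit eigenfunction of $T$ for $\rho_2$. The normalized rows then converge in $P$-measure to

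$$r=(1,\varphi)/(1+\varphi^2)^{1/2}.$$

Put

$$
\chi=\frac{1_{\Omega_1}-\nu(\Omega_1)}{\{\nu(\Omega_1)\nu(\Omega_2)\}^{1/2}},\qquad\alpha=\langle\varphi,\chi\rangle_\nu,
$$

with signs chosen so that $\alpha\ge0$. Then $\widehat R^2\to1-\alpha^2$. The values $\chi_1,\chi_2$ of $\chi$ are bounded uniformly in $h$, and they satisfy $\chi_1\chi_2=-1$ and $\chi_1-\chi_2\ge2$.

### S.4 Proof of Theorem 2.1

Let $S_n=i_n^{-1}\widehat S_{\rm cut}$. Take any fixed $S^0\subset\Omega$ with $0<\nu(S^0)<1$, and write $\varrho=\mathcal N(S^0)$. By the law of large numbers for V-statistics, the sample NCut of $\widehat S_{\rm cut}$ is at most $\varrho+o(1)$. We claim that, for large $n$,

$$
\min_q\nu(S_n\triangle\Omega_q)\le C(\varrho h^{-1/2}+\Theta_h). \tag{S.9}
$$

We may assume that $\varrho h^{-1/2}+\Theta_h$ is below a small constant, since otherwise (S.9) is trivial.

We first exclude very small sets. If $B$ is $\widehat S_{\rm cut}$ or its complement, then for large $n$

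$$
\frac12\le\frac{\sum_{i,j\in B}\widehat\omega_{ij}}{\mathrm{vol}(B)}\le\frac{|B|^2}{\mathrm{vol}(B)}\le\sum_{i\in B}\frac1{\widehat d_i}=\int_{i_n^{-1}B}\frac{dP}d+o(1).
$$

The finite measure $dP/d$ is absolutely continuous with respect to $\nu$. So, for this fixed $h$, $\nu(S_n)$ stays away from 0 and 1. It follows that $\mathcal N(S_n)\le2\varrho$ for large $n$.

Without loss of generality $\nu(S_n)\le1/2$. Then $\mathrm{cut}(S_n)\le2\varrho\nu(S_n)$. Let $a_q=\int(1_{S_n})_q\,d\gamma$. By (S.5) with $p=1$,

$$\min(a_q,1-a_q)\le C\varrho h^{-1/2}\nu(S_n).$$

If both $a_q\le1/2$, then (S.6) gives $\nu(S_n)\le C\varrho h^{-1/2}\nu(S_n)$, a contradiction. If both $a_q>1/2$, then (S.1) gives $\nu(S_n^c)\le C(\varrho h^{-1/2}+\Theta_h)<1/2$, again a contradiction. Thus exactly one $a_q$ exceeds $1/2$, and (S.1) yields (S.9).

*(a)* Take $f^{(h)}$ from Proposition S.1(a) with $p=1$. We have $\int_0^1\mathcal E_1(1\{f^{(h)}>t\})\,dt=\mathcal E_1(f^{(h)})$. So some level set $S^0$ with $t\in[1/4,3/4]$ satisfies $\mathrm{cut}(S^0)=o(h^{1/2})$ and $\nu(S^0\triangle\Omega_1)\to0$. Hence $\varrho=o(h^{1/2})$. Since $\Theta_h\to0$, (S.9) proves (a).

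*(b)* By (S.4), $\mathrm{cut}(S_n)\le Ch^{1/2}$ for large $n$. Apply (S.7) with $p=1$, $f=1_{S_n}$, and $(c_1,c_2)=(1,0)$ or $(0,1)$. This gives

$$1\le Cs^\delta+Cs^{-1/2}\min_q\nu(S_n\triangle\Omega_q).$$

Choose $s=h_0$ so that the first term on the right is at most $1/2$.

*(c)* The first bound is (S.9) with $S^0=\Omega_1$. By (S.3) and the inequality $1-t/2\ge2^{-t}$ on $[0,1]$,

$$\int g^{1/2}dP\le C\prod_k(1-A_k/2)^{-1/2}\le C\,2^{\mathrm{df}(h)/2}.$$

Hölder's inequality gives $P(B)\le(\int g^{1/2}dP)^{2/3}\nu(B)^{1/3}$ for every Borel set $B\subset\Omega$. This proves the second bound. ∎

### S.5 Proof of Theorem 2.2

*Proof of (a).* Proposition S.1(a) with $p=2$ gives $1-\rho_2=o(h)$. By Lemma S.1, $\rho_2$ is therefore simple for small $h$. Let $c_q=\int\varphi_q\,d\gamma$, which is bounded uniformly in $h$. Applying (S.5) and (S.6) to $\varphi-\sum_qc_q1_{\Omega_q}$, with (S.5) evaluated at $\varphi$, gives

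$$1-\alpha^2\le C\{(1-\rho_2)/h+\Theta_h\}\to0.$$

This proves the statement about $\widehat R$.

Now let $h\to0$ in $\mathcal B_a$, and write $M=M(h/2)\ge a\log(1/h)$. We show that $\int|\varphi-\chi|\,dP\to0$.

*Step 1: the random walk.* Let $(X_t,Z_t)$ be the Markov chain with operator $T$, started from $P$. It chooses $Z_{t+1}=q$ with probability $\pi_qd_q(X_t)/d(X_t)$, and then sets

$$X_{t+1}=\mu_q+A(X_t-\mu_q)+\xi_{t+1},$$

with independent $\xi_{t+1}\sim N(0,hA)$.

Define $W_0=X_0-\mu_{Z_0}\sim N(0,G)$ and $W_{t+1}=AW_t+\xi_{t+1}$. Since $G=V+AV$, we can write $W_t=U_t+A^tU^*$. Here each $U_t\sim\gamma$, and $U^*\sim N(0,AV)$ is independent of $(U_t)$. By induction, $X_t-\mu_2=W_t+B_t\Delta$, where

$$
B_t=1\{Z_0=1\}A^t+\sum_{l=0}^{t-1}1\{Z_{t-l}=1\}A^l(I-A),\qquad0\le B_t\le I.
$$

Put $b=(G+h)^{-1}\Delta$, so that $\sum_kb_k^2\lambda_k\le M$. Let $u^\sharp=\sup_l|\sum_{k\le l}b_ku_k|$. The upper level sets of a nonnegative unimodal sequence $(y_k)$ are intervals. Hence, for such a sequence,

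$$
\Big|\sum_ky_kb_ku_k\Big|\le2u^\sharp\sup_ky_k. \tag{S.10}
$$

*Step 2: the label rarely changes.* By Kolmogorov's inequality, $(U^*)^\sharp\le M^{2/3}$ with probability at least $1-M^{-1/3}$. On this event, (S.10) gives $|\langle b,A^lU^*\rangle|\le2M^{2/3}$ for all $l$.

If the label has been 1 up to time $l$, the probability that it changes at the next step is at most

$$
\frac{\pi_2}{\pi_1}\,\frac{d_2}{d_1}(\mu_1+U_l)\,e^{-\langle b,A^lU^*\rangle}.
$$

The law of $\mu_1+U_l$ is $d_1P_1/\zeta$, so $\mathrm E(d_2/d_1)(\mu_1+U_l)=\Theta_h$. Label 2 is symmetric. A union bound over $l<t$ gives

$$
\int|T^t\chi-\chi|\,dP\le C\{M^{-1/3}+t\Theta_he^{2M^{2/3}}\}. \tag{S.11}
$$

*Step 3: the density of the walk.* Let $t_0=\lceil(\lambda_1+h)/h\rceil$ and $t=2t_0$. By reversibility, $\|T^{t_0}g\|_{L^2(\nu)}^2=\mathrm Eg(X_t)$.

The sequence $A_k^l(1-A_k)$ is unimodal in $k$ and bounded by $1/(l+1)$. Whatever the labels are, (S.10) therefore gives $|\langle b,B_tW_t\rangle|\le\ell W_t^\sharp$, where $\ell=4+2\log t\le CM$. Since $\|B_t\Delta\|^2_h\le M$,

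$$\tfrac12\|X_t-\mu_2\|_h^2\le\tfrac12\|W_t\|^2_h+\ell W_t^\sharp+M/2.$$

Insert this into (S.3) with $q=2$. The covariance of $W_t$ is $V(I+A^{2t+1})$, and

$$
1-\frac{V_k(1+A_k^{2t+1})}{\lambda_k+h}=\frac{\lambda_k+h}{2\lambda_k+h}(1-A_k^{2t+2}).
$$

Tilting the law of $W_t$ by $\exp(\|W_t\|_h^2/2)$ thus cancels the product in (S.3). We obtain

$$
\mathrm Eg(X_t)\le\pi_2^{-1}e^{M/2}\prod_k(1-A_k^{2t+2})^{-1/2}\,\mathrm E\exp(\ell\widetilde W^\sharp),
$$

where $\widetilde W$ has independent centered Gaussian coordinates with variances $\lambda_k(1+A_k^{2t+1})/(1-A_k^{2t+2})$.

We have $A_k^{2t+2}\le1/2$ and $A_k^{2t+2}\le\lambda_k/(2th)\le\lambda_k/\lambda_1$. The product is therefore at most $\exp(\mathrm{tr}\,G/\lambda_1)$, and the variances are at most $4\lambda_k$. Lévy's maximal inequality gives $\mathrm E\exp(\ell\widetilde W^\sharp)\le4e^{2\ell^2M}$. Consequently,

$$
\|T^{t_0}g\|_{L^2(\nu)}\le e^{CM^3}. \tag{S.12}
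$$

*Step 4: the eigenfunction at typical curves.* Write $\chi=\alpha\varphi+\chi^\perp$, where $\chi^\perp$ is orthogonal to $1$ and $\varphi$ and has norm at most one. Let $t_1=\lceil M^4/h\rceil$ and $t_2=t_0+t_1$. By (S.12) and Lemma S.1,

$$
\int|T^{t_2}\chi^\perp|\,dP\le\langle|T^{t_1}\chi^\perp|,T^{t_0}g\rangle_\nu\le e^{-cM^4+CM^3}\to0.
$$

Since $a>4$,

$$t_2\Theta_he^{2M^{2/3}}\le CM^4\exp(M/a-M/4+2M^{2/3})\to0.$$

By (S.4), it follows that $\rho_2^{t_2}\to1$. Now $T^{t_2}\chi=\alpha\rho_2^{t_2}\varphi+T^{t_2}\chi^\perp$, so (S.11) gives $\int|\varphi-\chi|\,dP\to0$.

*Step 5: k-means.* The vectors $u_q=(1,\chi_q)/(1+\chi_q^2)^{1/2}$ are orthonormal. By Step 4,

$$\varepsilon(h):=\sum_q\int_{\Omega_q}\|r-u_q\|^2dP\to0.$$

The optimal sample 2-means cost per point is at most $\varepsilon(h)+o(1)$. So the mean squared distance between the center assigned to $i$ and $u_{z_i}$ is at most $4\varepsilon(h)+o(1)$. This distance is below $1/\sqrt2$ for all but a proportion $8\varepsilon(h)+o(1)$ of the indices.

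No center is within distance less than $1/\sqrt2$ of both $u_1$ and $u_2$. When $8\varepsilon(h)<\min_q\pi_q$, both labels occur among the remaining indices, so each label uses its own center. Hence $1-\mathrm{Ac}(\widehat S_{\rm sp})\le8\varepsilon(h)+o(1)$. ∎

*Proof of (b).* By (S.4), $\rho_2>0$ for small $h$, and every unit eigenfunction $\varphi$ for $\rho_2$ has $\mathcal E_2(\varphi)\le Ch^{1/2}$. Apply (S.7) with $p=2$, $f=\varphi$ and $c_q=\chi_q$:

$$2\le Cs^\delta+Cs^{-1/2}\|\varphi-\chi\|_{L^2(\nu)}.$$

Choose $s=h_0$ so that the first term on the right is at most one. Then $1-\alpha^2\ge1-\alpha=\|\varphi-\chi\|^2_{L^2(\nu)}/2\ge c$. ∎

*Proof of (c).* Project the model onto $\psi_0^\perp$, and denote its operator and eigenvalues by $T^\perp$ and $\rho_j^\perp$. The projected model has the same function $M$. Its covariance is nonzero because $\kappa<\infty$, so Sections S.1–S.2 apply to it. We claim that

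$$
\Lambda_0:=\sup_{h>0}\frac{h\rho_2^\perp}{1-\rho_2^\perp}<\infty.
$$

For $h\le1$, apply (S.7) with $p=2$, $s=1$ and $c_q=\int f_q\,d\gamma$. Together with (S.5) and (S.6), this gives $\|f-c_1\|^2_{L^2(\nu)}\le Ch^{-1}\mathcal E_2(f)^2$. Hence $1-\rho_2^\perp\ge ch$.

For $h\ge1$, the squared normalized kernel is dominated by the value of $1/\{d(x)d(y)\}$ at $h=1$. The kernel is therefore continuous in $h$ in Hilbert–Schmidt norm. So $\rho_2^\perp$ is continuous, and it is bounded away from one on compact subsets of $[1,\infty)$.

For large $h$, Jensen's inequality gives $1/d(x)\le e^{Y(x)/h}$, where $Y(x)=\frac12\int\|x-y\|^2P(dy)$. By Fernique's theorem, $\int e^{Y/h_1}dP<\infty$ for some $h_1$. Thus, for $h\ge h_1$,

$$\rho_2^\perp\le\mathrm{tr}\,T^\perp-1\le\Big(\int e^{Y/h_1}dP\Big)^{h_1/h}-1\le C/h.$$

This proves the claim.

In the full model, the score $\langle\eta_i,\psi_0\rangle$ is independent of the label and of the projected curve jointly. The kernel also factorizes, so $T=T^0\otimes T^\perp$. Here $T^0$ is the operator of a scalar Gaussian autoregression. Its eigenfunctions are Hermite polynomials, with eigenvalues $\{\Lambda/(\Lambda+h)\}^j$, $j\ge0$.

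If $\Lambda>\Lambda_0$, then $\Lambda/(\Lambda+h)>\rho_2^\perp$ for every $h$. Hence $\rho_2$ is simple and positive, and $\varphi(x)$ is proportional to $\langle x-\mu_1,\psi_0\rangle$.

The empirical laws of the embedded rows in $\mathcal T_1$ and in $\mathcal T_2$ therefore converge weakly to the same atomless law on the unit circle. Such convergence is uniform over arcs. An optimal 2-means partition is determined by an arc, apart from ties at its two endpoints. So the proportions of $\mathcal T_1$ and $\mathcal T_2$ that fall in $\widehat S_{\rm sp}$ differ by $o(1)$. The mutual information tends to zero, while the entropy of the labels has a positive limit. ∎

### S.6 The first stage

**Lemma S.3.** *Under Assumption 2.1, suppose that the paths are almost surely Hölder continuous of order $\upsilon\in(0,1]$, that the errors have all moments, and that $n^c\le N_s\le n^{-c}\min_im_i$ for some $c>0$. Then Assumption 2.2 holds.*

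*Proof.* Let $L_i$ be the Hölder norm of $\eta_i$. Fernique's theorem gives $\max_iL_i=O_P(\sqrt{\log n})$. Let $\boldsymbol\beta_i^0$ consist of the values of $\eta_i$ at one fixed point in the support of each B-spline. The corresponding spline is uniformly within $CL_iN_s^{-\upsilon}$ of $\eta_i$.

Let $\boldsymbol X_i$ be the design matrix and $\boldsymbol H_i$ the hat matrix. Since $N_s=o(m_i)$, the eigenvalues of $\boldsymbol X_i^\top\boldsymbol X_i$ are bounded below by a constant multiple of $m_i/N_s$ (Zhou et al., 1998). Hence

$$
N_s^{-1}\|\widehat{\boldsymbol\beta}_i-\boldsymbol\beta_i^0\|^2\le C\big(L_i^2N_s^{-2\upsilon}+\|\boldsymbol H_i\boldsymbol\epsilon_i\|^2/m_i\big).
$$

The matrix $\boldsymbol H_i$ is a projection of rank $O(N_s)$, so $\mathrm E\|\boldsymbol H_i\boldsymbol\epsilon_i\|^{2r}\le C_rN_s^r$ for every $r\ge1$. By Markov's inequality, the maximum of the right side over $i$ is $O_P(n^{-c'})$ for some $c'>0$.

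Finally, $(N_s+1)^{-1}\|\boldsymbol\beta_i^0-\boldsymbol\beta_j^0\|^2$ approximates $\|\eta_i-\eta_j\|^2$ as a Riemann sum, with error at most $C(L_i+L_j)^2N_s^{-\upsilon}$. Combining these bounds proves the lemma. ∎

## References

Abbe, E., J. Fan, and K. Wang (2022). An $\ell_p$ theory of PCA and spectral clustering. *The Annals of Statistics 50*(4), 2359–2385.

Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. *Electronic Communications in Probability 22*, paper 27.

Berrendero, J. R., A. Cuevas, and J. L. Torrecilla (2018). On the use of reproducing kernel Hilbert spaces in functional classification. *Journal of the American Statistical Association 113*(523), 1210–1218.

Cuesta-Albertos, J. A. and S. Dutta (2023). On perfect clustering for Gaussian processes. *Transactions on Machine Learning Research*.

Delaigle, A. and P. Hall (2012). Achieving near perfect classification for functional data. *Journal of the Royal Statistical Society Series B 74*(2), 267–286.

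Delaigle, A., P. Hall, and T. Pham (2019). Clustering functional data into groups by using projections. *Journal of the Royal Statistical Society Series B 81*(2), 271–304.

Diaconis, P. and D. Stroock (1991). Geometric bounds for eigenvalues of Markov chains. *The Annals of Applied Probability 1*(1), 36–61.

García Trillos, N., F. Hoffmann, and B. Hosseini (2021). Geometric structure of graph Laplacian embeddings. *Journal of Machine Learning Research 22*(63), 1–55.

García Trillos, N. and D. Slepčev (2018). A variational approach to the consistency of spectral clustering. *Applied and Computational Harmonic Analysis 45*(2), 239–281.

Guattery, S. and G. L. Miller (1998). On the quality of spectral separators. *SIAM Journal on Matrix Analysis and Applications 19*(3), 701–719.

Kindler, G. and R. O'Donnell (2012). Gaussian noise sensitivity and Fourier tails. In *IEEE 27th Conference on Computational Complexity*, 137–147.

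Löffler, M., A. Y. Zhang, and H. H. Zhou (2021). Optimality of spectral clustering in the Gaussian mixture model. *The Annals of Statistics 49*(5), 2506–2530.

Lovász, L. and M. Simonovits (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms 4*(4), 359–412.

Nadler, B. and M. Galun (2006). Fundamental limitations of spectral clustering. In *Advances in Neural Information Processing Systems 19*.

Ng, A. Y., M. I. Jordan, and Y. Weiss (2001). On spectral clustering: Analysis and an algorithm. In *Advances in Neural Information Processing Systems 14*.

Ren, Y., J. Lin, P. Sang, and J. Wang (in press). Spectral clustering for functional data with asymptotic properties. *Statistica Sinica*, doi:10.5705/ss.202025.0153.

Schiebinger, G., M. J. Wainwright, and B. Yu (2015). The geometry of kernelized spectral clustering. *The Annals of Statistics 43*(2), 819–846.

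Shi, J. and J. Malik (2000). Normalized cuts and image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence 22*(8), 888–905.

Von Luxburg, U., M. Belkin, and O. Bousquet (2008). Consistency of spectral clustering. *The Annals of Statistics 36*(2), 555–586.

Zhong, Z., Y. Korolev, and M. Thorpe (2026). Large data limits of Laplace learning for Gaussian measure data in infinite dimensions. arXiv:2601.14515.

Zhou, S., X. Shen, and D. A. Wolfe (1998). Local asymptotics for regression splines and confidence regions. *The Annals of Statistics 26*(5), 1760–1782.
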